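# Sharp Budget Thresholds for Likelihood Inference on Privatized Data with Unknown Sample Size

Claude

*Autonomous unpublished manuscript*

**Abstract.** Under unbounded differential privacy (DP), an analyst observes an $\epsilon_s$-DP summary and a noisy count $n+Z$, and sums the likelihood over the unknown sample size. For a flat prior on the sample size and a fixed integer-valued noise distribution, we prove that posterior consistency and Wald-type consistency of the MLE transfer from known to unknown $n$, for all models and mechanisms, if and only if $\mathbb E e^{\epsilon_s|Z|}<\infty$. For discrete Laplace noise with budget $\epsilon_n$, this means $\epsilon_n>\epsilon_s$. When the condition fails, we construct a mechanism for Bernoulli data whose MLE is consistent with known $n$ and asymptotically uniform on $(0,1)$ with unknown $n$. The ordinary Laplace mechanism has the same threshold, apart from the boundary case. For a table with order $n$ cells, a fixed number of them occupied, we find the limit of the MLE and show that it is consistent exactly when $\epsilon_n\ge\epsilon_s$. We also find an exact threshold for the posterior given many noisy marginals. Finally, for models with densities bounded below, the reversible jump sampler for this problem is geometrically ergodic for all mechanisms exactly when $\epsilon_n>\epsilon_s$.

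## 1 Introduction

Differential privacy (Dwork et al., 2006) limits the effect of one record on the distribution of a release. In *bounded DP* the sample size $n$ is public. In *unbounded DP* records may be added or removed, so the curator divides the privacy budget between a summary $s$ and a noisy count $n_{\rm dp}$.

Awan, Barrientos and Ju (2024), henceforth ABJ, developed inference for this setting. They showed that when $s$ obeys a central limit theorem, a vanishing budget for the count is enough to recover the bounded-DP sampling distribution. They also gave algorithms for the posterior and the MLE, both of which sum over the unknown $n$. Their theory leaves three questions open. It compares approximate (ABC) posteriors rather than exact ones. They suspect, but do not prove, that the MLE is consistent as $n\to\infty$. Their geometric ergodicity result, which builds on Ju et al. (2022) and Qin (2025), needs a finitely supported prior on $n$.

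Later asymptotic work takes $n$ to be known. This includes the posterior approximations of Awan et al. (2026), the exponential family estimators of Asiaee and Pal (2026), and the locally private nonparametric MLE of Xiong et al. (2026).

We show that likelihood methods can need far more budget for the count than sampling distributions do. Throughout, $s$ satisfies pure DP and the prior on $n$ is flat. Our contributions are the following:

- For a fixed distribution of the count noise, we give a necessary and sufficient condition for consistency to transfer from bounded to unbounded DP. The counterexample satisfies ABJ's assumptions A1 and A2. These assumptions therefore imply neither consistency of the MLE nor agreement of the exact posteriors.
- We confirm ABJ's conjecture for Laplace-noised sums of fixed dimension, under an identifiability condition and $n\epsilon_n/\log n\to\infty$.
- For large sparse tables with Laplace noise, we find the asymptotic mass that the MLE puts on empty cells. Its leading constant is positive exactly when $\epsilon_n<\epsilon_s$.
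- For $k$ noisy marginals with a common true proportion, uniform priors and $\log n\ll k\ll n$, we find the critical value of $\epsilon_n$ for posterior consistency.
- Under ABJ's conditions on the model, their geometric ergodicity result extends to the flat prior if and only if $\epsilon_n>\epsilon_s$.

Several ideas have precedents. Inconsistency caused by narrow likelihood spikes goes back to Bahadur (1958) and Ferguson (1982), and inconsistency caused by many parameters to Neyman and Scott (1948). Lee et al. (2015) fit tables to Laplace-noised counts by maximum likelihood. Abowd et al. (2021) prove that nonnegative private tables must trade accuracy of the cells against accuracy of the total, which is the effect behind Theorem 4.2. The sensitivity of a binomial sample size to its prior, which drives Theorem 4.3, is well known (Raftery, 1988).

**Organization:** Section 2 sets up the problem. Section 3 treats general mechanisms, Section 4 the Laplace mechanism, and Section 5 the sampler. Section 6 discusses limitations. Appendix A contains the proofs.

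## 2 Preliminaries and problem setup

### 2.1 Differential privacy

A mechanism with density $p(s|x)$ is *$\epsilon$-DP* if $p(s|x)\le e^{\epsilon}p(s|x')$ for all $s$, whenever $x$ and $x'$ differ by adding or removing one record. The discrete Laplace pmf is
$$D_\epsilon(z)=\tanh(\epsilon/2)\,e^{-\epsilon|z|},\qquad z\in\mathbb Z .$$

### 2.2 Problem setup

The data are $n$ i.i.d. records with parameter $\theta_0$ in a metric space $\Theta$. The summary $s$ is $\epsilon_s$-DP, with $\epsilon_s>0$ fixed. The count is $n_{\rm dp}=n+Z$, where $Z$ is independent of everything else and has pmf $q$ on $\mathbb Z$. A *Laplace count* has $q=D_{\epsilon_n}$. Unless we say otherwise, $q$ and $\epsilon_n$ do not vary with $n$.

We write $m$ for a candidate sample size, and set
$$L_m(\theta)=p(s\mid\theta,m),\qquad L_{\rm dp}(\theta)=\sum_{m\ge1}q(n_{\rm dp}-m)L_m(\theta).$$
We call $L_n$ the *bounded*, $L_{n_{\rm dp}}$ the *plug-in*, and $L_{\rm dp}$ the *unbounded* likelihood. The same names apply to the resulting MLEs and posteriors. Up to a constant, $L_{\rm dp}$ is ABJ's likelihood under a flat prior on $m$.

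A likelihood $L$ is *separating* if for every $\delta>0$,
$$\sup_{{\rm dist}(\theta,\theta_0)>\delta}L(\theta)\Big/\sup_{\theta}L(\theta)\overset p\to0 .$$
This is the conclusion of Wald's (1949) consistency argument, and it makes every maximizer consistent. A posterior is *consistent* if its mass outside each neighborhood of $\theta_0$ tends to zero in probability.

For a summary on the scale of a sum, ABJ's assumptions read as follows.

- A1: $n^b(s/n-g(\theta_0))$ converges in distribution to a centered continuous law.
- A2: $n_{\rm dp}-n=O_p(a_n)$ for some $a_n=o(n^{1-b})$.

When $b<1$, every fixed $q$ satisfies A2.

**Problem of Interest:** How accurate must $n_{\rm dp}$ be for inference based on $L_{\rm dp}$ to succeed whenever inference based on $L_n$ does?

## 3 Consistency as sample size increases

### 3.1 A sufficient condition

Group privacy bounds the growth of $L_m$ in $m$, which gives the following comparison.

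**Proposition 3.1.** *Suppose $M=\mathbb Ee^{\epsilon_s|Z|}<\infty$. For every model, every $\epsilon_s$-DP mechanism and every $\theta$,*
$$q(Z)\,L_n(\theta)\le L_{\rm dp}(\theta)\le Me^{\epsilon_s|Z|}L_n(\theta).$$
*Hence $L_{\rm dp}$ is separating if and only if $L_n$ is. For any prior on $\theta$, the unbounded posterior is consistent if and only if the bounded posterior is.*

### 3.2 Necessity of the condition

An exponential moment is much stronger than A2. It cannot be weakened, even for one Bernoulli parameter.

**Theorem 3.2.** *Let the records be Bernoulli$(\theta)$ with $\Theta=[0,1]$. Let $0<b\le1/2$, and suppose $\mathbb Ee^{\epsilon_s|Z|}=\infty$. There is a real-valued $\epsilon_s$-DP mechanism, depending only on the size and sum of the data, such that for every $\theta_0\in(0,1)$:*

1. *A1 holds with exponent $b$ and $g(\theta)=\theta$. The bounded and plug-in likelihoods are separating, and their maximizers are $\theta_0+O_p(n^{-b})$.*
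2. *If $b<1/2$, the unbounded MLE converges in distribution to ${\rm Unif}(0,1)$.*
3. *If $b=1/2$, the same convergence holds along a subsequence of sample sizes that depends on $\theta_0$. Under the uniform prior, the bounded and plug-in posteriors are consistent. Along the subsequence, their total variation distances from the unbounded posterior tend to one in probability.*

*Apart from the claims about the plug-in, the mechanism built for $q=D_{\epsilon_s}$ has these properties for every sequence of Laplace counts with $0<\epsilon_n\le\epsilon_s$, including vanishing budgets.*

With probability tending to one, the mechanism reports a noisy sum. The fractional part of the report encodes a second noisy count and a random *decoy* value of $\theta$. A rarely used branch of the mechanism gives the decoy a likelihood that is negligible at the true sample size. That likelihood grows by the largest permitted factor, $e^{\epsilon_s}$, per step as $m$ moves away. Summing over $m$ then produces a dominant spike at the decoy.

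Proposition 3.1 and Theorem 3.2 together give the characterization.

**Corollary 3.3.** *For fixed $q$ and $\epsilon_s$, the following are equivalent.*

1. $\mathbb Ee^{\epsilon_s|Z|}<\infty$.
2. *For all models and $\epsilon_s$-DP mechanisms, the unbounded MLE is consistent whenever $L_n$ is separating.*
3. *For all models, priors and $\epsilon_s$-DP mechanisms, the unbounded posterior is consistent whenever the bounded posterior is.*

A Laplace count meets these conditions exactly when $\epsilon_n>\epsilon_s$. No other additive $\epsilon_n$-DP count does better, since privacy forces $q(z)\ge q(0)e^{-\epsilon_n|z|}$. Under pure DP, a general guarantee therefore requires spending more than half of the total budget on the count.

**Remark 3.4.** A variant of the mechanism satisfies A1 and part 2 of Theorem 3.2 for any fixed $q$, including $Z=0$. Thus A1 alone does not make even the bounded MLE consistent.

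## 4 Results for the Laplace mechanism

The mechanism of Theorem 3.2 is adversarial. We now turn to standard releases, always with a Laplace count.

### 4.1 Sums of fixed dimension

In fixed dimension ABJ's conjecture holds, and a vanishing budget suffices.

**Proposition 4.1.** *Let $s$ be $\sum_iT(x_i)$ plus independent Laplace noise of scale $1/\epsilon_s$ in each coordinate, where $T$ is a fixed map into $\mathbb R^d$ with $\|T\|_1\le1$. Put $g(\theta)=\mathbb E_\theta T(x_1)$, and suppose that for every $\delta>0$,*
$$\inf_{{\rm dist}(\theta,\theta_0)>\delta}\|g(\theta)-g(\theta_0)\|_1>0 .$$
*If $n\epsilon_n/\log n\to\infty$, where $\epsilon_n$ may vary with $n$, then $L_{\rm dp}$ is separating.*

### 4.2 The MLE for sparse contingency tables

Let each record fall in one of $k$ cells, and let $\Theta$ be the full simplex. The true probabilities $\theta_{0,1},\dots,\theta_{0,r}$ are fixed and positive, and the other cells have probability zero. The summary $s_j$ is the count in cell $j$ plus independent noise $Z_j\sim D_{\epsilon_s}$.

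We consider two regimes. If $\epsilon_n$ is fixed, put $t=\min(\epsilon_n,\epsilon_s)$. If $\epsilon_n\to0$, put $t=0$. For $z\in\mathbb Z$ and $\lambda\ge0$, define
$$f_z(\lambda)=\mathbb E\exp(-tV-\epsilon_s|z-V|),\qquad V\sim{\rm Pois}(\lambda).$$
By Lemma A.1, $f_z$ has a unique maximizer $\lambda^*(z)$. Let $c^*=\mathbb E\lambda^*(Z_1)$.

**Theorem 4.2.** *Suppose $k/\log n\to\infty$ and $k=O(n)$.*

1. *Every unbounded MLE $\hat\theta$ satisfies*
$$\sum_{j>r}\hat\theta_j=\frac{c^*k}{n+c^*k}+o_p(k/n),\qquad \hat\theta_j=\frac{n\,\theta_{0,j}}{n+c^*k}+o_p(1)\quad(j\le r).$$
2. *If $m=n+o_p(k)$, every maximizer of $L_m$ satisfies the same relations with $0$ in place of $c^*$.*
3. *If $t=\epsilon_s$, then $c^*=0$. If $t<\epsilon_s$, then*
$$c^*\ge D_{\epsilon_s}(1)\,e^{\epsilon_s+t}\log\frac{1-e^{-2\epsilon_s}}{1-e^{-\epsilon_s-t}}>0 .$$
*Moreover, $c^*\ge(1-o(1))/(2\epsilon_s)$ as $\epsilon_s\to0$ with $t/\epsilon_s<1$ fixed.*

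When $k\asymp n$, the unbounded MLE is therefore consistent in $\ell_1$ exactly when $\epsilon_n\ge\epsilon_s$. The plug-in MLE is consistent whenever $n\epsilon_n\to\infty$. For smaller tables with $k\gg\sqrt n$, any $\epsilon_n<\epsilon_s$ already rules out a $\sqrt n$ rate for the unbounded MLE.

The reason is that an invented record in an empty cell with positive noise gains $\epsilon_s$ in log-likelihood and costs only $\epsilon_n$. So the MLE invents about $c^*k$ records, even when $n_{\rm dp}$ is within $O_p(1)$ of $n$. By part 3, when the budgets are small, a 49/51 split already invents at least about $k/(2\epsilon_s)$ records.

### 4.3 The posterior for many marginals

Let each record consist of $k$ independent Bernoulli$(\theta_j)$ attributes, with the uniform prior on $[0,1]^k$. The true value of every $\theta_j$ is $\theta_0\in(0,1)$. The summary $s_j$ is the $j$th column sum plus independent noise $Z_j\sim D_{\epsilon_s/k}$. Put
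$$\beta^*=\frac{\log(1/\theta_0)}{1-\theta_0}>1 .$$

**Theorem 4.3.** *Suppose $k/\log n\to\infty$, $k/n\to0$, and $n\epsilon_n/k\to\beta\in(0,\infty)$. Then, in probability, the bounded and plug-in posteriors of $\theta_1$ concentrate at $\theta_0$. The unbounded posterior of $(m/n,\theta_1)$ concentrates at $(1,\theta_0)$ if $\beta>\beta^*$, and at $(\theta_0,1)$ if $\beta<\beta^*$.*

Below the threshold, the posterior concludes that the sample was smaller and that almost everyone in it has the attribute. Taking $k=\lceil n\epsilon_n\rceil$ shows that every vanishing budget allowed by Proposition 4.1 fails for some number of marginals.

## 5 Convergence of the reversible jump sampler

ABJ's Algorithm 1 has state $(\theta,x_{1:m},m)$ and leaves the unbounded posterior invariant. One iteration has three steps.

1. Draw $\theta$ given $x$.
2. For each record, propose a replacement from $p(\cdot|\theta)$, and accept it with probability $\min\{1,p(s|x^*)/p(s|x)\}$.
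3. With equal probability, propose to append a fresh record or to delete the last one. Accept with probability
$$\min\Big\{1,\frac{p(s|x^*)\,q(n_{\rm dp}-m^*)}{p(s|x)\,q(n_{\rm dp}-m)}\Big\}.$$

At $m=1$ an append is always proposed, and moves between sizes 1 and 2 carry the corresponding Hastings factor.

**Theorem 5.1.** *Consider a Laplace count, a proper prior on $\theta$, and a model whose density $p(x_i|\theta)$ is bounded below by a positive constant.*

1. *If $\epsilon_n>\epsilon_s$, the sampler is geometrically ergodic for every $\epsilon_s$-DP mechanism and every release of positive density.*
2. *Let $\epsilon_n\le\epsilon_s$, and take the Bernoulli model with the uniform prior on $[1/4,3/4]$. There is an $\epsilon_s$-DP mechanism satisfying A1 for which the sampler is not geometrically ergodic at any possible release.*

With the Laplace mechanism, the sampler can also conceal the failure in Theorem 4.3.

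**Proposition 5.2.** *In Theorem 4.3, let $1<\beta<\beta^*$. Start the sampler from the posterior conditioned on $m=n_{\rm dp}$. There are $u\in(\theta_0,1)$ and $c>0$ such that, with probability tending to one, the chain stays in $\{m>un\}$ for $e^{ck}$ iterations. The posterior mass of this set tends to zero in probability.*

## 6 Discussion

Our results are compatible with ABJ's theorems and mark how far they extend. Sampling distributions depend on typical values of $n_{\rm dp}-n$. The likelihood also depends on its tails, because the summary can favor a wrong sample size by a factor of $e^{\epsilon_s}$ per record. A curator can obtain the guarantee of Proposition 3.1 by taking $\epsilon_n>\epsilon_s$. Discrete Gaussian noise of any fixed variance also works, if a weaker privacy notion is acceptable for the count.

The negative results concern the MLE, the posterior and the sampler, rather than all estimators. The mechanisms in Theorems 3.2 and 5.1 are constructed for the purpose, while the examples in Section 4 need growing dimension. Our counterexamples also do not satisfy A1′, the total variation version of A1 in ABJ. The sharp condition under A1′ remains open.

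## A Proofs and technical lemmas

Write $\epsilon=\epsilon_s$, $\eta=\epsilon_n$ and $w(m)=q(n_{\rm dp}-m)/q(Z)$. The positive constants $c,C$ do not depend on $n$ and may change between lines. For a Laplace count, $\eta|Z|=O_p(1)$ even if $\eta$ varies, and
$$e^{-\eta|m-n|}\le w(m)\le e^{2\eta|Z|}e^{-\eta|m-n|}.\tag{1}$$

### A.1 Results of Section 3

**Proof of Proposition 3.1.** Couple samples of sizes $m$ and $n$ so that one extends the other. This gives $L_m\le e^{\epsilon|m-n|}L_n$. The upper bound follows from $|m-n|\le|n_{\rm dp}-m|+|Z|$, and the lower bound is the term $m=n$. Likelihood ratios and posterior probabilities therefore change by at most the factor $Me^{\epsilon|Z|}/q(Z)$, which is $O_p(1)$. ∎

**Proof of Theorem 3.2 and Remark 3.4.**

*Step 1: the mechanism.* Let $G(h)=\sum_{|i|\le h}q(i)e^{\epsilon|i|}$, which tends to infinity. For $\nu\in\mathbb Z$, put $\bar\nu=\max(\nu,16)$ and
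$$\sigma_\nu=\bar\nu^{1-b},\quad r_\nu=\lfloor\sqrt{\bar\nu}\rfloor,\quad H_\nu=\log\log\bar\nu,\quad\gamma_\nu=(1+G(H_\nu/2))^{-1/2}.$$
If $b<1/2$, let $A_\nu=\{0,\dots,\nu\}$. If $b=1/2$, let $A_\nu=\{y\in\mathbb Z:|y-\nu\sin^2(\log\nu)|\le\nu^{2/3}\}$.

Let $x$ have size $m$ and sum $K$. On triples $(y,\nu,u)$ of integers with $1\le u\le r_\nu$, define
$$h(y,\nu,u|x)=\frac{D_{\epsilon/4}(\nu-m)\,D_{\epsilon/(4\sigma_\nu)}(y-K)}{r_\nu},\qquad
\ell(y,\nu,u|x)=1\{\nu\ge\nu_0,\ y\in A_\nu\}\frac{\gamma_\nu e^{\epsilon\phi}}{\sigma_\nu r_\nu},$$
where $\nu_0\ge16$ is chosen below and
$$\phi=\min\big\{|m-\nu|,\ 2H_\nu-|m-\nu|,\ 2\sqrt\nu-|K-\nu u/r_\nu|\big\}.$$
Put $R=(|K-\nu u/r_\nu|-2\sqrt\nu)_+$. Then
$$\phi\le|m-\nu|-R,\qquad \phi\le2H_\nu-(|m-\nu|+R)/2.\tag{2}$$
The second bound follows by averaging $\phi\le2H_\nu-|m-\nu|$ and $\phi\le H_\nu-R$.

The centers $\nu u/r_\nu$ are at least $\sqrt\nu$ apart, so $\sum_ue^{-\epsilon R/2}\le C$. By (2), the total mass $\Lambda(x)$ of $\ell(\cdot|x)$ satisfies
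$$\Lambda(x)\le C\sum_{\nu\ge\nu_0}\rho_\nu e^{-\epsilon|m-\nu|/2},\qquad\rho_\nu=\frac{|A_\nu|\gamma_\nu e^{2\epsilon H_\nu}}{\sigma_\nu r_\nu}.$$
Here $\rho_\nu\le\nu^{b-1/2+o(1)}$ if $b<1/2$, and $\rho_\nu\le\nu^{-1/3+o(1)}$ if $b=1/2$. So we can choose $\nu_0$ such that $\Lambda\le1-e^{-\epsilon/2}$ everywhere. Also $\Lambda(x)\to0$ uniformly as $m\to\infty$.

Draw $(Y,N,U)$ from the pmf $(1-\Lambda)h+\ell$. Adding or removing a record changes each of $\log(1-\Lambda)$ and $\log h$ by at most $\epsilon/2$, and changes $\phi$ by at most one. Each summand therefore changes by a factor of at most $e^\epsilon$, and the mechanism is $\epsilon$-DP. Release $s=Y+\iota(N,U)$, where $\iota$ is a fixed injection into $[0,1)$. Observing $s$ is equivalent to observing the triple.

The draw comes from $h$ with probability tending to one. Hence $N-n=O_p(1)$, and the decoy $\tau=U/r_N$ converges in distribution to ${\rm Unif}(0,1)$. Further, $(s-n\theta_0)/n^{1-b}$ converges to a centered Laplace variable, plus an independent centered normal if $b=1/2$. This proves A1.

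*Step 2: a single sample size.* Drop the subscript $N$ from $\sigma,r,H,\gamma$, and take $N$ large. Write $\sigma rL_m=h_m+\ell_m$ for the contributions of the two summands. Put $v=\epsilon/(4\sigma)$ and $\psi(\theta)=e^{-v|Y-N\theta|}$.

For $K\sim{\rm Bin}(m,\theta)$, Jensen's inequality and Hoeffding's lemma give
$$e^{-v|Y-m\theta|-v\sqrt m}\le\mathbb Ee^{-v|Y-K|}\le e^{-v|Y-m\theta|+v^2m/8}.$$
We have $\sigma\ge\sqrt N$, and $\sigma\tanh(v/2)$ is bounded above and below. So for all $m$ and $\theta$,
$$c\,e^{-\epsilon|m-N|}\psi(\theta)\le h_m(\theta)\le Ce^{-\epsilon|m-N|/8}\psi(\theta).\tag{3}$$
When $\theta$ is uniform, $K$ is uniform on $\{0,\dots,m\}$. The first bound in (2) therefore gives
$$\sup_\theta\ell_m(\theta)\le\gamma e^{\epsilon|m-N|},\qquad\int_0^1\ell_m\,d\theta\le C\gamma e^{\epsilon|m-N|}\frac{\sqrt N}{m+1}.\tag{4}$$

Take $m=n$ or $m=n_{\rm dp}$, so that $m-N=O_p(1)$. Then $h_m$ is within $O_p(1)$ factors of $\psi$, and $\sup\ell_m=o_p(1)$ because $\gamma\to0$. Uniformly in $\theta$,
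$$\log\psi(\theta)=-\epsilon N^b|\theta-\theta_0|/4+O_p(1).$$
This proves part 1. If $b=1/2$, then $\int\psi$ has order $N^{-1/2}$ while $\int\ell_m=o_p(N^{-1/2})$. So both posteriors are consistent.

*Step 3: summing over sample sizes.* The function $\tilde L=\sum_mw(m)(h_m+\ell_m)$ is proportional to $L_{\rm dp}$, and $W=\sup_mw(m)=O_p(1)$.

Suppose first that $|\theta-\tau|>N^{-1/3}$. If $|m-N|\le\sqrt N$, Hoeffding's inequality gives $R\ge N^{2/3}/4$ except with probability $2e^{-cN^{1/3}}$. The remaining $m$ contribute $O(e^{-\epsilon\sqrt N/2})$ to $\sum_me^{-\epsilon|m-N|/2}$. The second bound in (2) then gives $\sum_m\ell_m(\theta)\le1/N$. With (3),
$$\tilde L(\theta)\le W\,(C\psi(\theta)+1/N).\tag{5}$$

Suppose next that $|\theta-\tau|\le1/(2\sqrt N)$ and $Y\in A_N$. For $|m-N|\le H$, Chebyshev's inequality gives $|K-m\theta|\le\sqrt N$ with probability at least $1/2$. On that event the third entry of $\phi$ is at least $\sqrt N/2-H\ge H$, so $\phi=|m-N|$. Hence
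$$\tilde L(\theta)\ge B:=\frac\gamma2\sum_{|j|\le H}w(N+j)e^{\epsilon|j|}.\tag{6}$$

We claim that $B\to\infty$ in probability.

- For fixed $q$, put $J=n_{\rm dp}-N=O_p(1)$. Since $w(N+j)\ge q(J-j)$, we get $B\ge\frac12e^{-\epsilon|J|}\gamma\,G(H/2)$ whenever $|J|\le H/2$.
- For varying $\eta\le\epsilon$, the mechanism built from $D_\epsilon$ has $\gamma\ge(H+2)^{-1/2}$. By (1), $B\ge\frac12\gamma He^{-\epsilon|N-n|}$.

If $b<1/2$, then $P(Y\in A_N)\to1$. If $b=1/2$, this holds along the $n$ with $|\sin^2(\log n)-\theta_0|\le1/n$. There are infinitely many such $n$, since $\sin^2(\log n)$ crosses $\theta_0$ infinitely often in steps of at most $1/n$.

By (5) and (6), every maximizer of $\tilde L$ is then within $N^{-1/3}$ of $\tau$ with probability tending to one. This gives the uniform limit. If $b=1/2$, the integral of $\tilde L$ is at least $B/(2\sqrt N)$ inside this interval and is $O_p(N^{-1/2})$ outside it. So the unbounded posterior concentrates at $\tau$. Since $\limsup P(|\tau-\theta_0|\le\delta)\le2\delta$, part 3 follows.

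For Remark 3.4, take $\gamma_\nu=H_\nu$ instead. Step 1 and (3), (5) and (6) still hold. The term $N+j=n$ gives $B\ge H/2$ with probability tending to one. ∎

### A.2 Results of Section 4

**Proof of Proposition 4.1.** Fix $\delta$, and let $4\kappa$ be the infimum in the hypothesis. With probability tending to one, $\|s-ng(\theta_0)\|_1\le\kappa n$. This ball has volume $O(n^d)$, and $L_n(\theta_0)$ is the density of $s$. So also $L_n(\theta_0)\ge n^{-d-1}$ with probability tending to one.

If $|m-n|\le\kappa n$ and ${\rm dist}(\theta,\theta_0)>\delta$, then $\|s-mg(\theta)\|_1\ge2\kappa n$. Hoeffding's inequality gives $L_m(\theta)\le Ce^{-cn}$. For all other $m$, use $L_m\le C$. By (1), uniformly over these $\theta$,
$$\frac{L_{\rm dp}(\theta)}{L_{\rm dp}(\theta_0)}\le O_p(1)\,n^{d+1}\Big(ne^{-cn}+\frac{e^{-\eta\kappa n}}{1-e^{-\eta}}\Big)\overset p\to0 .\qquad∎$$

For Theorem 4.2, put $F_z=\sup_\lambda f_z(\lambda)$, $\Delta_z(\lambda)=\log(F_z/f_z(\lambda))$ and $\alpha=1-e^{-\epsilon}$.

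**Lemma A.1.** *Let $0\le t\le\epsilon$.*

1. *$f_z$ has a unique maximizer, which is positive exactly when $z\ge1$ and $t<\epsilon$.*
2. $\alpha\lambda\le\Delta_z(\lambda)+2\epsilon|z|$.
3. *If $z\ge0$, then $F_z\le e^{-tz}$. If also $|u+t|\le\epsilon$, then $\Delta_z(\lambda)\ge uz-\lambda(e^u-1)-\epsilon\sqrt z$.*

*Proof.* 1. With $\omega(v)=e^{-tv-\epsilon|z-v|}$, we have
$$e^\lambda f_z'(\lambda)=\sum_{v\ge0}(\omega(v+1)-\omega(v))\lambda^v/v! .$$
If $z\le0$ or $t=\epsilon$, no coefficient is positive and some are negative, so $f_z$ is strictly decreasing. Otherwise the coefficients are positive for $v<z$ and negative for $v\ge z$. Then $\lambda^{-z}e^\lambda f_z'(\lambda)$ decreases strictly from $+\infty$ to $-\infty$.

2. Use $F_z\ge f_z(0)=e^{-\epsilon|z|}$ and $f_z(\lambda)\le e^{\epsilon|z|}\mathbb Ee^{-\epsilon V}=e^{\epsilon|z|-\alpha\lambda}$.

3. We have $\omega(v)\le e^{-tz+u(v-z)}$, so $f_z(\lambda)\le\exp(-tz-uz+\lambda(e^u-1))$. The choice $u=0$ bounds $F_z$ from above. Jensen's inequality gives $F_z\ge f_z(z)\ge e^{-tz-\epsilon\sqrt z}$. ∎

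**Proof of Theorem 4.2.** Dropping constant factors,
$$L_m(\theta)=\mathbb Ee^{-\epsilon\|s-V\|_1}\ \text{ with }V\sim{\rm Multi}(m,\theta),\qquad L_{\rm dp}=\sum_me^{-\eta|m-n_{\rm dp}|}L_m .$$
Put $F=\prod_jF_{s_j}$. We work on the event that $s_j\ge1$ for all $j\le r$, whose probability tends to one.

*Step 1: an upper bound.* A multinomial vector is a vector of independent Poisson variables conditioned on its sum. Also $P({\rm Pois}(m)=m)\ge1/(e\sqrt m)$. Therefore
$$e^{-tm}L_m(\theta)\le e\sqrt m\prod_jf_{s_j}(m\theta_j)=e\sqrt m\,F\exp\Big(-\sum_j\Delta_{s_j}(m\theta_j)\Big).\tag{7}$$

*Step 2: a lower bound.* Let $\lambda_j=s_j$ for $j\le r$ and $\lambda_j=\lambda^*(Z_j)$ for $j>r$. Take independent $V_j\sim{\rm Pois}(\lambda_j)$. Put $\theta^*=\lambda/\|\lambda\|_1$ and $Q=\|V\|_1-n_{\rm dp}$. Conditioning on $\|V\|_1$ shows that
$$L_{\rm dp}(\theta^*)\ge\mathbb E\big[e^{-\eta|Q|-\epsilon\|s-V\|_1};\ V_j=s_j\text{ for }j\le r\big].$$
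Substitute $e^{-\eta|Q|}=e^{tn_{\rm dp}}e^{-t\|V\|_1}e^{tQ-\eta|Q|}$. By Lemma A.1(3), each cell $j\le r$ contributes at least $F_{s_j}/(e\sqrt{s_j})$. Thus
$$L_{\rm dp}(\theta^*)\ge e^{tn_{\rm dp}}F\,e^{-O_p(\log n)}\,\tilde{\mathbb E}e^{tQ-\eta|Q|}.$$
Here $\tilde{\mathbb E}$ reweights the law of each $V_j$, $j>r$, by $e^{-tV_j-\epsilon|Z_j-V_j|}/F_{Z_j}$, and now
$$Q=\sum_{j>r}V_j+\sum_{j\le r}Z_j-Z .$$
There are three cases.

- If $t=\eta$, then $tQ-\eta|Q|\ge-2\eta(|Z|+\sum_{j\le r}|Z_j|)=-O_p(1)$.
- If $t=\epsilon$, then $V_j=0$ for $j>r$, so $Q=O_p(1)$.
- If $t=0$ and $\eta\to0$, the first-order condition for $\lambda^*$ gives $\tilde{\mathbb E}V_j=\lambda^*(Z_j)$. By Lemma A.1(2), $\eta\tilde{\mathbb E}|Q|=o_p(k)$, and we apply Jensen's inequality.

In every case,
$$\max_\theta L_{\rm dp}(\theta)\ge e^{tn_{\rm dp}}Fe^{-o_p(k)}.\tag{8}$$

*Step 3: a dominant sample size.* For all $m$ and $\theta$,
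$$e^{-\epsilon(m+\|s\|_1)}\le L_m(\theta)\le e^{-\epsilon(m-\|s\|_1)}.$$
So the terms of $L_{\rm dp}$ with $m>m_1:=2n+2\|s\|_1$ sum to $o_p(1)$ times the term $m=n$. Hence some $\hat m\le m_1=O_p(n)$ carries at least a fraction $1/(2m_1)$ of $L_{\rm dp}(\hat\theta)$. Put $\hat\lambda=\hat m\hat\theta$. By (7) and (8),
$$\sum_j\Delta_{s_j}(\hat\lambda_j)+\big[\eta|\hat m-n_{\rm dp}|-t(\hat m-n_{\rm dp})\big]=o_p(k).\tag{9}$$
Each $\Delta_{s_j}$ is nonnegative, and so is the bracket.

*Step 4: the empty cells.* Each $\Delta_z$ is continuous, vanishes only at $\lambda^*(z)$, and grows at least linearly. So for any $\delta,R>0$ there is a constant $C'$ such that, for all $z$ and $\lambda$,
$$|\lambda-\lambda^*(z)|\le\delta+C'\Delta_z(\lambda)+(2\epsilon/\alpha)|z|\,1\{|z|>R\}.$$
For $|z|\le R$ this follows by compactness. For $|z|>R$, apply Lemma A.1(2) to both $\lambda$ and $\lambda^*(z)$. Sum over $j>r$, use (9) and the law of large numbers, and let $\delta\downarrow0$ and $R\uparrow\infty$. This gives
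$$\sum_{j>r}\hat\lambda_j=c^*k+o_p(k).$$

*Step 5: the occupied cells.* For $j\le r$ we have $s_j=n\theta_{0,j}+o_p(n)$ and $\Delta_{s_j}(\hat\lambda_j)=o_p(n)$. Lemma A.1(3) with $u\uparrow0$ gives $\hat\lambda_j\le n\theta_{0,j}+o_p(n)$.

If $t<\epsilon$, letting $u\downarrow0$ gives the reverse inequality. If $t=\epsilon$, the bracket in (9) gives $\hat m\ge n-o_p(n)$. Since $c^*=0$ in this case, Step 4 gives $\sum_{j\le r}\hat\lambda_j\ge n-o_p(n)$, which again forces the reverse inequality.

Thus $\hat m=n+c^*k+o_p(n)$. Dividing $\hat\lambda$ by $\hat m$ proves part 1.

*Part 2.* Define $f_z$ with $t=\epsilon$, so that $F=e^{-\epsilon\|s\|_1}$. Let $y$ be the true table with $m-n$ added to its first cell. With probability tending to one, $y$ is nonnegative. Then
$$L_m(y/m)\ge(m+1)^{-r}e^{-\epsilon\|s-y\|_1},\qquad\|s-y\|_1\le\|s\|_1-m+o_p(k).$$
By (7), every maximizer satisfies $\sum_j\Delta_{s_j}(m\hat\theta_j)=o_p(k)$. Steps 4 and 5 now apply with $\hat m=m$.

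*Part 3.* The case $t=\epsilon$ is Lemma A.1(1). For $t<\epsilon$, differentiating
$$f_1(\lambda)=e^{-\lambda}\big(e^{-\epsilon}-e^\epsilon+e^\epsilon\exp(\lambda e^{-\epsilon-t})\big)$$
gives $\lambda^*(1)=e^{\epsilon+t}\log\frac{1-e^{-2\epsilon}}{1-e^{-\epsilon-t}}$, and hence the first bound. Lemma A.1(3) with $u=\epsilon-t$ gives
$$\lambda^*(z)\ge\frac{(\epsilon-t)z-\epsilon\sqrt z}{e^{\epsilon-t}-1}\qquad(z\ge0).$$
The last claim follows from $\mathbb E(Z_1)_+=1/(2\sinh\epsilon)$ and $\mathbb E\sqrt{(Z_1)_+}\le\epsilon^{-1/2}$. ∎

**Proof of Theorem 4.3.** Under the prior, the column sums given $m$ are independent and uniform on $\{0,\dots,m\}$. The posterior of $m$ is therefore $\pi(m)\propto e^{k\Psi_n(m)}$, where
$$\Psi_n(m)=-\log\frac{m+1}n-\frac\eta k|m-n_{\rm dp}|+\frac1k\sum_j\log B_j(m),\qquad B_j(m)=\sum_{y=0}^mD_{\epsilon/k}(s_j-y).$$
Each $B_j$ is at most one and increases with $m$. Also $n_{\rm dp}/n\to1$ in probability.

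First fix $u>\theta_0$, and let $m=\lfloor un\rfloor$. Since $k=o(n)$, each $B_j(m)$ tends to one in probability. Keeping only the $k$ values of $y$ nearest to $s_j$ gives
$$-\log B_j(m)\le C+\epsilon\,{\rm dist}(s_j,[0,m])/k .$$
On the event $E_j$ that the $j$th column sum is at most $m$, this is at most $C+\epsilon|Z_j|/k$, which is uniformly integrable. Hence $\mathbb E[-1_{E_j}\log B_j(m)]\to0$. All the $E_j$ hold with probability at least $1-ke^{-cn}$. So the last term of $\Psi_n$ is $o_p(1)$, and by monotonicity this is uniform over $m\ge un$.

Next fix $u<\theta_0$. For $m\le un$ we have $B_j(m)/(m+1)\le(\epsilon/k)e^{-\epsilon(s_j-un)/k}$. Since $\sum_js_j/(kn)\to\theta_0$,
$$\sup_{m\le un}\Psi_n(m)\le\log\frac{\epsilon n}k-\frac{\epsilon n}k(\theta_0-u-o_p(1))\overset p\to-\infty .$$

Put $\Psi(u)=-\log u-\beta|u-1|$. Uniformly for $m/n$ in compact subsets of $(0,\infty)$, we have $\Psi_n(m)\le\Psi(m/n)+o_p(1)$. Equality holds on compact subsets of $(\theta_0,\infty)$. For fixed $u>2$, the terms $e^{k\Psi_n(m)}$ with $m>un$ sum to at most $\exp(-k(\beta(u-1)-o_p(1)))$.

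Since $\log n=o(k)$, it follows that the posterior of $m/n$ concentrates at the maximizer of $\Psi$ on $[\theta_0,\infty)$, when this is unique. The function $\Psi$ is strictly convex on $[\theta_0,1]$ and decreasing on $[1,\infty)$, with
$$\Psi(1)=0,\qquad\Psi(\theta_0)=(\beta^*-\beta)(1-\theta_0).$$
This identifies the limit of $m/n$.

Given $m$, the first latent column sum $y$ has pmf proportional to $D_{\epsilon/k}(s_1-y)$ on $\{0,\dots,m\}$. It lies within $O_p(k)$ of the point of $[0,m]$ nearest to $s_1$, uniformly in $m$. Given $y$, we have $\theta_1\sim{\rm Beta}(y+1,m-y+1)$. So when $m/n\to u>0$, the posterior of $\theta_1$ concentrates at $\min(\theta_0/u,1)$. All the claims follow. ∎

### A.3 Results of Section 5

We use two facts about an irreducible aperiodic chain with kernel $P$ and stationary law $\pi$ (Meyn and Tweedie, 2009, Chapter 15).

- Suppose $PV\le\rho V+C1_S$ for a finite function $V\ge1$, a constant $\rho<1$ and a small set $S$. Then the chain is geometrically ergodic.
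- Suppose the chain is geometrically ergodic and $\pi(A)>0$. Then, from some state, the return time to $A$ has a finite exponential moment.

**Proof of Theorem 5.1.** 1. Put $\Delta=\eta-\epsilon>0$ and $N=\max(n_{\rm dp},2)$. The posterior is proper because $p(s|x)\le Ce^{\epsilon m}$. For $m\ge N$, an append is accepted with probability at most $e^{-\Delta}$. For $m>N$, a deletion is always accepted. So $V=e^{\Delta m/2}$ satisfies, for $m>N$,
$$\frac{PV}V\le1+\tfrac12e^{-\Delta}(e^{\Delta/2}-1)+\tfrac12(e^{-\Delta/2}-1)=1-\tfrac12(1-e^{-\Delta/2})^2 .$$
On $S=\{m\le N\}$ the function $PV$ is bounded, and $S$ can be reached from every state.

Every iteration appends with probability at least $e^{-\epsilon-\eta}/2$. At $m=N$, it keeps the size unchanged with probability at least $(1-e^{-\Delta})/2$. So for each fixed $j\ge N$, the size after $j$ iterations equals $N$ with probability bounded below on $S$.

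In the next iteration, all replacements are accepted with probability at least $e^{-2\epsilon N}$, whatever is proposed. The model density is bounded below with respect to its base measure $\mu$. The law of $x$ after that iteration therefore dominates a positive multiple of $\mu^{N}$. The following state depends on the past only through $x$.

Thus $P^{j+2}(z,\cdot)\ge c_j\mu'$ for all $z\in S$, where $c_j>0$ and the probability measure $\mu'$ does not depend on $j$. Hence $S$ is small and the chain is irreducible and aperiodic. The first fact applies.

2. Let
$$\zeta(m)=\max\Big\{\log m,\ \max_{i\ge1}\big(2^i-|m-4^i|\big)\Big\},\qquad\Lambda(m)=(1-e^{-\epsilon/2})e^{-\epsilon\zeta(m)}.$$
The function $\zeta$ is nonnegative, 1-Lipschitz and $O(\sqrt m)$, and it tends to infinity. For data of size $m$ and sum $K$, draw a pair of integers from
$$p(y,\nu|x)=(1-\Lambda(m))\,D_{\epsilon/4}(y-K)\,D_{\epsilon/4}(\nu-m)+\Lambda(m)\,D_1(y)D_1(\nu).$$
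Release $s=y+\iota(\nu)$, where $\iota$ is an injection into $[0,1)$. As in Theorem 3.2, this is $\epsilon$-DP and satisfies A1 with $b=1/2$.

Fix a release. The first summand is $O(e^{-\epsilon m/4})=o(\Lambda(m))$. So $p(s|x)=(C+o(1))\Lambda(m)$ as $m\to\infty$, uniformly in $x$.

Fix an integer $J\ge2$ and a small $\xi>0$, and let $m_0=4^i$ with $i$ large. On $[m_0,m_0+J]$, the function $\Lambda$ grows by a factor $e^\epsilon\ge e^\eta$ per step. So for $m_0\le m<m_0+J$, the size increases with probability at least $(1-\xi)/2$. At every size, it decreases with probability at most $1/2$.

Let
$$f(m)=\sin\Big(\frac{\pi\min\{(m-m_0)_+,J\}}{2J}\Big).$$
For $m_0<m<m_0+J$, we have $f(m+1)+f(m-1)=2\cos(\frac\pi{2J})f(m)$ and $f(m+1)\le2f(m)$. Since $f$ is nondecreasing, it follows that
$$Pf\ge\rho f,\qquad\rho=\cos\Big(\frac\pi{2J}\Big)-\xi .$$
The same inequality is immediate for $m\ge m_0+J$. Now $f\le1$, and $f$ vanishes for $m\le m_0$. So a chain started at size $m>m_0$ stays above $m_0$ for $j$ iterations with probability at least $\rho^jf(m)$.

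From any state, the chain can climb monotonically above $m_0$ with positive probability. Also $\rho$ can be made arbitrarily close to one. Hence the return time to $\{m=1\}$ has no finite exponential moment from any state. This set has positive posterior probability, so the second fact rules out geometric ergodicity. ∎

**Proof of Proposition 5.2.** We use the notation of the proof of Theorem 4.3. The left derivative of $\Psi$ at $1$ is $\beta-1>0$. So there is $u\in(\theta_0,1)$ with $\Psi(u)=-3c<0$. With probability tending to one,
$$n_{\rm dp}>un\qquad\text{and}\qquad\pi(\lfloor un\rfloor)/\pi(n_{\rm dp})\le e^{-2ck}.$$
The initial law is at most $1/\pi(n_{\rm dp})$ times the stationary law, and invariance preserves this bound. So at each iteration, $m=\lfloor un\rfloor$ with probability at most $e^{-2ck}$. The size changes by at most one per iteration, and a union bound over $e^{ck}$ iterations proves the first claim. The second follows from Theorem 4.3, since $\beta<\beta^*$. ∎
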